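\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Unif}{Unif}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CY}{\mathcal{Y}}
\newcommand{\err}{\mathrm{err}_{\CH}}
\newcommand{\perr}{\mathrm{err}^{\mathrm{prop}}_{\CH}}
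\newcommand{\emx}{\mathrm{emx}_{\CH}}
\newcommand{\defn}[1]{\textbf{#1}}

\title{Paying for Properness with Unlabeled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proper learners can need far more labeled examples than improper ones. \citet{source} observed that, for any metric loss, this gap closes once the marginal distribution is known exactly. We ask what can be done with a finite unlabeled sample instead. For realizable multiclass classification we determine the trade-off for every hypothesis class. Up to constant factors, a proper learner can succeed with $n$ labeled and $u$ unlabeled examples exactly when $n$ labels suffice for improper learning and $n+u$ labels suffice for proper learning. Thus the entire cost of properness can be paid in unlabeled data, and the rate of exchange can be brought arbitrarily close to one unlabeled example per label. The result needs no uniform convergence. It implies that proper learnability is the conjunction of finite DS dimension and a condition of unsupervised (EMX) learnability.

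For general bounded metric losses we prove a trichotomy, governed by the largest number $\kappa$ of labels found in balls of arbitrarily small radius. At error $\epsilon$, the worst-case price of a label is a constant number of unlabeled examples if $\kappa=1$, is $\Theta(1/\epsilon)$ if $1<\kappa<\infty$, and is infinite if $\kappa=\infty$. In particular, there are properly learnable regression problems in which knowledge of the marginal saves an arbitrarily large factor in labels, and no finite unlabeled sample achieves a comparable saving.
\end{abstract}

\section{Introduction}

This paper concerns the following question.

\begin{quote}
\begin{center}
\emph{When a proper learner needs more data than an improper one,\\ does the additional data have to be labeled?}
\end{center}
\end{quote}

A learner is \emph{proper} if its output always belongs to the hypothesis class $\CH$. This requirement can be expensive. In binary classification it can cost a logarithmic factor in sample complexity \citep{bousquet}. In multiclass classification it can cost an arbitrarily large factor, or make learning impossible \citep{DS14}.

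\citet{source} pointed out that the expense disappears in the \emph{distribution-fixed} model, where the learner is told the marginal distribution $\CD$. One trains an improper predictor $f$ and returns the member of $\CH$ nearest to $f$ under $\CD$. For any metric loss, this at most doubles the error. The argument suggests that what a proper learner lacks is information about $\CD$, which unlabeled examples ought to supply.

A finite sample cannot supply it in all cases. Labels can be discarded, so a proper learner with $n$ labeled and $u$ unlabeled examples is no stronger than one with $n+u$ labeled examples. The most one can hope for is that $n$ need only match the improper sample complexity, provided that $n+u$ matches the proper one. The obvious approaches do not give this. Estimating the distance from $f$ to every hypothesis calls for uniform convergence, which properly learnable classes need not enjoy. Labeling the unlabeled sample with $f$ produces a training set that need not be realizable, and a proper learner promises nothing on such input.

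We show that in classification the best case nevertheless holds, for every class. Write $\err(n)$ and $\perr(n)$ for the optimal improper and proper error with $n$ labeled examples, and $\perr(n,u)$ for the optimal proper error when $u$ unlabeled examples are added. Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:two-sided}
\max\Big\{\tfrac1e\,\err(n),\ \perr(n+u)\Big\}
\;\le\;\perr(n,u)\;\le\;
33\,\err(n)+2\,\perr\Big(\Big\lfloor\frac{n+u}{4}\Big\rfloor\Big).
\end{equation}
For any $\gamma>0$, the $m$ labeled examples of a proper learner can in fact be replaced by about $(1+\gamma)m$ unlabeled ones, at the price of a larger constant in front of $\err(n)$. Alternatively, $O(m/\gamma^3)$ unlabeled examples bring that constant down to $2+\gamma$, nearly the factor obtained from the exact marginal. The proof runs the proper learner on a structured family of subsamples labeled by $f$, and chooses among the results by structural risk minimization. When $f$ is less accurate, more subsamples must be tried, but they can be compared more coarsely. These two effects cancel, and no logarithmic factor is lost.

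The same argument gives a converse to the reduction of \citet{source} from EMX learning to proper classification. A class is properly learnable if and only if it is learnable and its families of \emph{agreement sets} are uniformly EMX-learnable (Corollary~\ref{cor:emx}).

We then turn to general metric losses. Rounding with a known marginal works equally well for all of them, but rounding with a finite sample does not. Theorem~\ref{thm:trichotomy} sorts all bounded metrics into three types. If distinct labels are uniformly separated, a label can be replaced by a constant number of unlabeled examples. If labels can be arbitrarily close, but only in groups of bounded size, the worst-case price is $\Theta(1/\epsilon)$ unlabeled examples. In all remaining cases, which include the absolute loss on $[0,1]$, it is infinite. The reason is that differences between labels can be too small to affect the loss and still tell a proper learner which hypothesis to select.

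\subsection{Related Work}

\paragraph{Unlabeled data and properness.}
Knowledge of the marginal does little for the worst-case error of unrestricted learners \citep{benDavid08,gopfert,source}. The idea of using unlabeled data to convert a predictor into a member of a prescribed class was analyzed by \citet{urner}, who label the unlabeled sample with the predictor and fit the class to the result. In multiclass classification, doing so by empirical risk minimization uses $O(d_G\log(1/\epsilon)/\epsilon)$ unlabeled examples, where $d_G$ is the graph dimension. That dimension can be infinite for properly learnable classes \citep{daniely15}. To our knowledge, no earlier result bounds the unlabeled sample by the proper sample complexity of the class itself, or identifies a dependence on the loss.

Costs other than properness have been shifted to unlabeled data in binary classification. \citet{beimel} do so for the cost of differential privacy, also by a general transformation of learners. \citet{dughmiPour} do so for the cost of competing with certifiable distribution-fixed guarantees. On the improper side we rely on the characterization of learnability by the DS dimension \citep{brukhim} and on the optimal sample complexity bound of \citet{pabbaraju}.

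\paragraph{Learning from contaminated samples.}
Running a realizable learner on many subsamples, in the hope that one is free of noise, goes back at least to \citet{kearnsLi}. \citet{benDavid23} enumerate subsamples to make distribution learners robust to additive contamination, and \citet{hopkins} enumerate labelings of an unlabeled sample to reduce agnostic learning to realizable learning. Our reduction follows this pattern. A full enumeration, however, yields $2^{\Omega(m)}$ candidates, and the usual validation bound then requires order $m/\epsilon$ examples. We remove the factor $1/\epsilon$ for classification, and prove that it cannot be removed for any metric whose labels are not uniformly separated. Our selection step is standard complexity regularization \citep{barronCover,catoni}.

\paragraph{Labels that carry side information.}
Our lower bounds use labels that identify the target, as in the first Cantor class of \citet{daniely15} and \citet{DS14}. \citet{bartlett} noted that real-valued labels can encode the target in their low-order digits. We spread such information over many labels, using a random code in one construction and the secret sharing scheme of \citet{shamir} in another.

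\section{Preliminaries}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $\Unif(Z)$ for the uniform distribution on a finite set $Z$. The distribution $\CD$ conditioned on an event $G$ is $\CD|G$. As is customary, we assume that the quantities whose expectations we take are measurable. All of our counterexamples are countable classes on countable domains.

\subsection{Learning Theory}

Fix a \defn{domain} $\CX$, a \defn{label set} $\CY$, and a nonempty \defn{hypothesis class} $\CH\subseteq\CY^\CX$. The \defn{loss} $\ell$ is always a metric on $\CY$ with values in $[0,1]$. \defn{Multiclass classification} is the case of the 0-1 loss. For $f,g\colon\CX\to\CY$ and a distribution $\CD$ on $\CX$, put
\[
\dist_\CD(f,g)=\E_{x\sim\CD}\ell\big(f(x),g(x)\big).
\]
For a finite sequence $V$ of points, $\dist_V$ denotes the corresponding empirical average. We work in the \defn{realizable} setting. Points are drawn independently from an unknown \defn{marginal} $\CD$ and labeled by an unknown \defn{target} $h^*\in\CH$. The \defn{error} of $f$ is $\dist_\CD(f,h^*)$.

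\begin{definition}
An \defn{$(n,u)$-learner} is a possibly randomized map from $(\CX\times\CY)^n\times\CX^u$ to $\CY^\CX$. It is \defn{proper} if all of its outputs lie in $\CH$. Its \defn{risk} is the supremum, over all marginals and targets, of its expected error on $n$ labeled and $u$ unlabeled examples.

Let $\err(n)$ be the infimal risk of an $(n,0)$-learner, and $\perr(n,u)$ the infimal risk of a proper $(n,u)$-learner. We abbreviate $\perr(n,0)$ to $\perr(n)$.
\end{definition}

These quantities are nonincreasing in each argument. Since the loss is bounded, $\CH$ is PAC learnable exactly when $\err(n)\to0$, and properly PAC learnable exactly when $\perr(n)\to0$. We need the following result.

\begin{theorem}[{\citealp[Theorem~3.4]{source}}]\label{thm:source}
If a learner that is told the marginal attains expected error at most $p$ from $n$ labeled examples, for all marginals and targets, then $\err(n)\le e\cdot p$.
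\end{theorem}

We also use the \defn{leave-one-out principle} \citep{haussler}. Consider an event determined by an unordered sample of size $n$ and a test example. Suppose that in every realizable sequence of $n+1$ examples, at most $t$ choices of the test example make the event occur. Then, by exchangeability, the event has probability at most $t/(n+1)$.

Finally, we define the parameter of the loss that will determine the price of a label.

\begin{definition}
For $r\in(0,1]$, let $k(r)\in\N\cup\{\infty\}$ be the supremum, over $y\in\CY$, of the number of labels $y'$ with $\ell(y,y')<r$. The \defn{multiplicity} of $\ell$ is $\kappa=\min_r k(r)$. When $\kappa$ is finite, a \defn{resolution} of $\ell$ is any $r$ with $k(r)=\kappa$.
\end{definition}

The 0-1 loss has multiplicity $1$ and resolution $1$. The absolute loss on $[0,1]$ has infinite multiplicity. For an intermediate example, let $\CY=\N\times[k]$ consist of groups of near-synonyms. Distinct labels in the $i$th group are at distance $1/(i+1)$, and labels in different groups are at distance $1$. This loss has multiplicity $k$ and resolution $1$.

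\section{Proper Learning Through Unlabeled Rounding}

We first state the result for classification.

\begin{theorem}[Exchanging labels for unlabeled data]\label{thm:main}
There is an absolute constant $C$ such that the following hold for every class $\CH$ under the 0-1 loss, all integers $n,m\ge1$ and $u\ge0$, and all $\gamma\in(0,1]$.
\begin{enumerate}[(a)]
\item $\perr(n,u)\ge\max\{\err(n)/e,\ \perr(n+u)\}$.
\item $\perr\big(n,\,m+2\lceil\gamma m\rceil\big)\le(1+\gamma)\,\perr(m)+9\gamma^{-2}\ln(36/\gamma)\,\err(n)$.
\item $\perr\big(n,\,\lceil Cm/\gamma^3\rceil\big)\le(1+\gamma)\,\perr(m)+(2+\gamma)\,\err(n)$.
\end{enumerate}
In particular, \eqref{eq:two-sided} holds whenever $n+u\ge4$.
\end{theorem}

The upper bounds come from a procedure that rounds a predictor $f$ into $\CH$ without using any labels. We describe it for general metrics, since Section~\ref{sec:obstructions} needs that generality. For classification one takes $r=k=1$ below, and then every subsample is simply labeled by $f$.

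Let $A$ be a proper $(m,0)$-learner. Fix $r\in(0,1]$ with $k=k(r)<\infty$, integers $s,v\ge1$, and $\lambda\in(0,1]$. Put $M=m+s$. We use the following families of $m$-element subsets of $[M]$. Let $\CI_0=\{[m]\}$. For $1\le b\le s$, cut $[M]$ into consecutive blocks of length $\lfloor s/b\rfloor$, the last possibly shorter. Let $\CI_b$ consist of all sets obtained by deleting $b$ blocks and keeping the $m$ smallest remaining indices. This is well defined, because there are at least $b$ blocks and any $b$ of them contain at most $s$ indices.

\begin{definition}\label{def:round}
The \defn{rounding} of $f\colon\CX\to\CY$ on unlabeled samples $U=(x_1,\dots,x_M)$ and $V\in\CX^v$ is computed as follows.
\begin{enumerate}
\item A \defn{candidate} is a triple $c=(b,I,y)$, where $0\le b\le s$, $I\in\CI_b$, and $y=(y_i)_{i\in I}$ satisfies $\ell(y_i,f(x_i))<r$ for all $i\in I$.
\item For each candidate, set
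\[
h_c=A\big((x_i,y_i)_{i\in I}\big),\qquad \psi(c)=b\ln(18M/s)+m\ln k.
\]
\item Return $\hat h=h_{\hat c}$, where $\hat c$ minimizes $\dist_V(h_c,f)+\psi(c)/(\lambda v)$.
\end{enumerate}
\end{definition}

The procedure does not need to know the error of $f$, and it is deterministic if $A$ is. The next lemma says that the families $\CI_b$ are rich enough to avoid the mistakes of $f$, yet small.

\begin{lemma}\label{lem:design}
Every set of $b\le s$ indices is disjoint from some member of $\CI_b$. Moreover, $\sum_c e^{-\psi(c)}\le2$.
\end{lemma}
\begin{proof}
A set of $b$ indices meets at most $b$ blocks, which gives the first claim. For $b\ge1$ we have $\lfloor s/b\rfloor\ge s/(2b)$, so there are at most $2bM/s+1\le3bM/s$ blocks. Hence $|\CI_b|\le(3eM/s)^b\le(9M/s)^b$. Each index set has at most $k^m$ admissible labelings. The candidates with first coordinate $b$ therefore contribute at most $2^{-b}$ to the sum, and this also holds for $b=0$.
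\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
Fix $\CD$, $h^*$ and $f$. Let
\[
\eta=\dist_\CD(f,h^*),\qquad \rho=\eta/r,\qquad G=\{x:\ell(f(x),h^*(x))<r\}.
\]
Let $p\ge0$ bound the expected error of $A$ for the marginal $\CD|G$ and target $h^*$, a condition that is vacuous if $\CD(G)=0$. Draw $U\sim\CD^M$ and $V\sim\CD^v$ independently, and let $B$ count the indices $i\in[M]$ with $x_i\notin G$. Then $\E B\le\rho M$, and
\[
\E\dist_\CD(\hat h,h^*)\le\eta+(1+\lambda)\left(p+\rho+\PP(B>s)+\frac{\rho M\ln(18M/s)+m\ln k+1}{\lambda v}\right).
\]
\end{lemma}
\begin{proof}
Markov's inequality gives $\CD(\CX\setminus G)\le\rho$, and hence $\E B\le\rho M$.

We first exhibit a good candidate $c^*$. Call an index $i$ \emph{bad} if $x_i\notin G$. If $B\le s$, let $I$ be the lexicographically first member of $\CI_B$ containing no bad index, and put $c^*=(B,I,(h^*(x_i))_{i\in I})$. This is a candidate by the definition of $G$. If $B>s$, put $c^*=(0,[m],(f(x_i))_{i\in[m]})$. In both cases $\psi(c^*)\le B\ln(18M/s)+m\ln k$, so
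\begin{equation}\label{eq:penalty}
\E\psi(c^*)\le\rho M\ln(18M/s)+m\ln k.
\end{equation}
Condition on the set of bad indices, and suppose that it has size at most $s$. This set determines $I$, and the points $(x_i)_{i\in I}$ are conditionally independent with law $\CD|G$. Thus the conditional expectation of $\dist_{\CD|G}(h_{c^*},h^*)$ is at most $p$.

For any predictor $h$ and any $x\in G$, the triangle inequality bounds $\ell(h(x),f(x))$ by $\ell(h(x),h^*(x))+\ell(h^*(x),f(x))/r$. For $x\notin G$ we have $\ell(h(x),f(x))\le1\le\ell(h^*(x),f(x))/r$. Integrating gives
\begin{equation}\label{eq:transfer}
\dist_\CD(h,f)\le\dist_{\CD|G}(h,h^*)+\rho.
\end{equation}
Bounding the distance by $1$ when $B>s$, we obtain
\begin{equation}\label{eq:comparator}
\E\dist_\CD(h_{c^*},f)\le p+\rho+\PP(B>s).
\end{equation}

We next analyze the selection. Condition on $U$ and on the randomness of $A$, which fixes all the hypotheses $h_c$. For $z\in[0,1]$, convexity and the bound $e^{-\lambda}\le1/(1+\lambda)$ give $e^{-\lambda z}\le1-\lambda z/(1+\lambda)$. By independence of the points of $V$,
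\[
\E_V\exp\big(-\lambda v\dist_V(h_c,f)\big)\le\exp\left(-\frac{\lambda v\dist_\CD(h_c,f)}{1+\lambda}\right).
\]
Lemma~\ref{lem:design} now shows that
\[
\Phi=\sum_c\exp\left(\lambda v\left[\frac{\dist_\CD(h_c,f)}{1+\lambda}-\dist_V(h_c,f)\right]-\psi(c)\right)
\]
has expectation at most $2$. The summand indexed by $\hat c$ is at most $\Phi$. Together with the choice of $\hat c$, this yields
\begin{equation}\label{eq:oracle}
\frac{\dist_\CD(\hat h,f)}{1+\lambda}
\le\dist_V(\hat h,f)+\frac{\psi(\hat c)+\ln\Phi}{\lambda v}
\le\dist_V(h_{c^*},f)+\frac{\psi(c^*)+\ln\Phi}{\lambda v}.
\end{equation}
The hypothesis $h_{c^*}$ is independent of $V$, and $\E\ln\Phi\le\ln2\le1$ by Jensen's inequality. Take expectations in \eqref{eq:oracle}, insert \eqref{eq:penalty} and \eqref{eq:comparator}, and use $\dist_\CD(\hat h,h^*)\le\eta+\dist_\CD(\hat h,f)$.
\end{proof}

When $k=1$, the expected penalty \eqref{eq:penalty} is proportional to the error of $f$. This is why a validation sample of size $O(m)$ suffices at every accuracy. The remaining term $1/(\lambda v)$ is absorbed by a standard lower bound.

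\begin{observation}\label{obs:trivial}
Suppose that distinct labels are at distance at least $r$. Then either $\perr(1)=0$, or $\err(n)\ge r/(2e(n+1))$ for all $n\ge1$.
\end{observation}
\begin{proof}
If no two distinct hypotheses agree anywhere, one example identifies the target. Otherwise, some $h,h'\in\CH$ agree at a point $x$ and differ at a point $x'$. Give $x'$ mass $1/(n+1)$ and give $x$ the rest. The sample misses $x'$ with probability at least $1/e$. In that case, any prediction at $x'$ has loss at least $r/2$ on average over the targets $h$ and $h'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An $(n,u)$-learner can be simulated from $n+u$ labeled examples. It can also be simulated from $n$ labeled examples and knowledge of the marginal. Part (a) follows, using Theorem~\ref{thm:source}.

Parts (b) and (c) are immediate if $n\ge m$ or $\perr(1)=0$. By Observation~\ref{obs:trivial}, we may therefore assume $1/m\le2e\,\err(n)$. Train a predictor $f$ on the labeled examples, using a learner of risk arbitrarily close to $\err(n)$. Round it on the unlabeled examples, using a proper learner $A$ of risk $p$ arbitrarily close to $\perr(m)$. We apply Lemma~\ref{lem:round} conditionally on $f$, with $r=k=1$. Then $\rho=\eta$, and $B$ is binomial with parameters $M$ and $\eta$.

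For (b), take $s=v=\lceil\gamma m\rceil$ and $\lambda=\gamma$. Then $M/s\le2/\gamma$, and Markov's inequality gives $\PP(B>s)\le2\eta/\gamma$. The conditional expected error is at most
\begin{equation}\label{eq:b}
\eta+(1+\gamma)\left(p+\eta+\frac{2\eta}{\gamma}+\frac{2\eta\ln(36/\gamma)}{\gamma^2}+\frac1{\gamma^2m}\right).
\end{equation}
This is affine in $\eta$, so we may average over $f$. The resulting coefficient of $\err(n)$ is at most $\gamma^{-2}(7+4e+4\ln(36/\gamma))$. Since $7+4e<5\ln36$, this proves (b).

For (c), take $j=\lceil35/\gamma\rceil$, $s=jm$, $v=j^2M$ and $\lambda=1/j$. The procedure uses $(j+1)(j^2+1)m$ unlabeled examples. We have $s\ge3M/4$, so $\ln(18M/s)\le4$. If $\eta\le1/2$, Chebyshev's inequality gives $\PP(B>s)\le16\eta/M\le16\eta/j$. The conditional expected error is then at most
\[
\eta+\Big(1+\frac1j\Big)\Big(p+\eta+\frac{20\eta}{j}+\frac1{jm}\Big).
\]
The same bound holds for $\eta>1/2$, as it then exceeds $1$. After averaging over $f$, the coefficient of $\err(n)$ is at most $2+35/j\le2+\gamma$.

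For \eqref{eq:two-sided}, let $m=\lfloor(n+u)/4\rfloor$. If $n\ge m$, the upper bound is immediate. Otherwise $u\ge3m$, and (b) applies with $\gamma=1$, where $9\ln36<33$.
\end{proof}

The procedure also gives high-probability guarantees, with no multiplicative loss in $\log(1/\delta)$. We prove the following in Appendix~\ref{app:pac}.

\begin{proposition}\label{prop:pac}
Under the 0-1 loss, let $\CH$ have DS dimension $d$. Suppose that a proper learner attains error at most $\epsilon$ with probability at least $1-\delta$ from $m$ labeled examples. Then a proper learner attains error at most $60\epsilon$ with probability at least $1-5\delta$ from
\[
O\left(\frac{d+\log(2/\delta)}{\epsilon}\right)\text{ labeled examples}
\quad\text{and}\quad
3\max\left\{m,\left\lceil\frac{\ln(2/\delta)}{\epsilon}\right\rceil\right\}\text{ unlabeled examples}.
\]
\end{proposition}

\paragraph{The unsupervised part of proper learning.}
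The proof identifies the task for which the unlabeled data is needed. In the realizable \defn{EMX problem} for a family $\CF$ of subsets of $\CX$ \citep{benDavid19}, the learner receives $m$ points from a distribution $\CD$ that gives full mass to some member of $\CF$. It returns a set $F\in\CF$ and incurs error $1-\CD(F)$. For a predictor $f$, define its family of \defn{agreement sets} by
\[
\CF_f=\big\{\{x:h(x)=f(x)\}:h\in\CH\big\}.
\]
Let $\emx(m)$ be the supremum, over $f$, of the minimax expected error in the EMX problem for $\CF_f$ with $m$ points.

\begin{corollary}\label{cor:emx}
Under the 0-1 loss, every class $\CH$ satisfies, for all $m\ge1$,
\[
\max\{\err(m),\emx(m)\}\le\perr(m),\qquad
\perr(4m)\le44\,\err(m)+2\,\emx(m).
\]
Hence $\CH$ is properly learnable if and only if its DS dimension is finite and $\emx(m)\to0$.
\end{corollary}
\begin{proof}
A proper learner solves the EMX problem for $\CF_f$: label the sample by $f$, run the learner, and return the set on which its output agrees with $f$. The labels are realizable, and the two errors coincide. This gives the first inequality.

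For the second, we may assume $1/m\le4e\,\err(m)$ by Observation~\ref{obs:trivial}. Train $f$ on $m$ examples. Round it on the other $3m$, with $s=v=m$ and $\lambda=1$, using the following learner $A$. It ignores its labels, runs a nearly optimal EMX learner for $\CF_f$, and returns a hypothesis with the resulting agreement set. The set $G$ in Lemma~\ref{lem:round} belongs to $\CF_f$, and $f=h^*$ on $G$. Thus $p$ can be taken arbitrarily close to $\emx(m)$, and \eqref{eq:b} with $\gamma=1$ gives the claim. Finally, $\err(m)\to0$ exactly when the DS dimension is finite \citep{brukhim}.
\end{proof}

\citet{source} argued that unsupervised criteria for proper learnability face an obstacle, since natural notions of learning the marginal are monotone in $\CH$ and proper learnability is not. The EMX criterion escapes this obstacle because enlarging $\CF_f$ gives new options to the learner as well as to the adversary.

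\section{Obstructions to Replacing Labels}\label{sec:obstructions}

We now allow any bounded metric loss. Suppose that $n$ labels suffice to reach error $\epsilon$ improperly, and that $m$ labels suffice to reach it properly. How many unlabeled examples does a proper learner need in order to reach error $O(\epsilon)$ with $n$ labels? In the worst case over classes, the answer is of order $m$, of order $m/\epsilon$, or infinite, according to the multiplicity of the loss.

\begin{theorem}[Trichotomy]\label{thm:trichotomy}
Let $\ell$ have multiplicity $\kappa$. If $\kappa$ is finite, let $r$ be a resolution of $\ell$.
\begin{enumerate}[(a)]
\item Suppose $\kappa<\infty$. For every class $\CH$, all $n,m\ge1$ and all $\epsilon\in(0,1]$ with $\err(n)\le\epsilon$ and $\perr(m)\le\epsilon$,
\[
\perr\left(n,\ 3m+\left\lceil\frac{m\ln\kappa}{\epsilon}\right\rceil\right)\le\frac{40\epsilon}{r}.
\]
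In particular, $3m$ unlabeled examples suffice when $\kappa=1$.
\item Suppose $1<\kappa<\infty$. Let $C\ge1$ and $0<\epsilon\le r/(128C)$, and put $c=10^{-5}(r/C)^2$. For every sufficiently large $m$, there is a finite class $\CH$ with $\err(\lceil2/\epsilon\rceil)\le\epsilon$ and $\perr(m)\le\epsilon$ such that
\[
\perr(n,u)>C\epsilon\qquad\text{whenever } n\le cm\ \text{ and }\ u\le\frac{cm\ln\kappa}{\epsilon}.
\]
\item Suppose $\kappa=\infty$. There is a constant $\Delta>0$, depending only on $\ell$, with the following property. For every $\epsilon>0$ and every integer $d\ge1$, there is a countable, properly learnable class $\CH$ with $\err(\lceil4/\epsilon\rceil)\le\epsilon$ and $\perr(\lceil(2d+4)/\epsilon\rceil)\le\epsilon$ such that
\[
\perr(d,u)\ge\Delta/4\qquad\text{for every } u.
\]
\end{enumerate}
\end{theorem}

The inequality $\perr(n,u)\ge\perr(n+u)$ holds for every loss, so an unlabeled example never replaces more than one label. For losses of resolution $1$ with $1<\kappa<\infty$, parts (a) and (b) determine the price of a label as $\Theta(\ln\kappa/\epsilon)$, with absolute constants. In part (c), a proper learner that knows the marginal reaches error $O(\epsilon)$ with $O(1/\epsilon)$ labels by rounding to a nearest hypothesis. A proper learner with any finite unlabeled sample has constant error with $d$ labels, and $d$ can be arbitrarily large compared with $1/\epsilon$.

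\begin{proof}[Proof of Theorem~\ref{thm:trichotomy}(a)]
We may assume $n<m$ and $\perr(1)>0$. Take $s=m$, $\lambda=1$ and $v=m+\lceil m\ln\kappa/\epsilon\rceil$. We claim that $1/v\le6\epsilon/r$. If $\kappa\ge2$, this follows from $v\ge\ln2/\epsilon$. If $\kappa=1$, it follows from Observation~\ref{obs:trivial}.

Train and round as in the proof of Theorem~\ref{thm:main}. Since $\PP(B>s)\le2\rho$ and $m\ln\kappa/v\le\epsilon$, Lemma~\ref{lem:round} bounds the conditional expected error by
\[
\eta+2\big(p+(3+2\ln36)\,\eta/r+\epsilon+6\epsilon/r\big).
\]
Averaging over $f$ and taking infima over the two learners gives at most $40\epsilon/r$.
\end{proof}

Both lower bounds give each hypothesis a \defn{name}, that is, a label used by no other hypothesis. A learner that sees a name knows the target. For part (b), we arrange that each label reveals about $\ln\kappa$ nats of information about the target, while each unlabeled point reveals only $O(\epsilon)$. The required class is a random code. The next lemma is proved in Appendix~\ref{app:code}.

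\begin{lemma}\label{lem:code}
Fix a set $K$ of size $k\ge2$, a symbol $\bot\notin K$, and $\theta\in(0,1/16]$. For every sufficiently large $d$, with $N=d^2$, there are functions $g_1,\dots,g_{k^d}\colon[N]\to K\cup\{\bot\}$ such that the sets $E_j=g_j^{-1}(K)$ satisfy the following.
\begin{enumerate}[(i)]
\item $|E_j|\ge(1-2\theta)N$ and $|E_j\setminus E_i|\ge\theta N/2$ for all $i\ne j$.
\item For every $T\subseteq[N]$ with $|T|<4d$, the set $J_T=\{j:T\subseteq E_j\}$ is nonempty. For every $x\notin T$, at most a $2\theta$ fraction of the indices $j\in J_T$ have $x\notin E_j$.
\item For every $T\subseteq[N]$ with $|T|=4d$, each pattern in $K^T$ equals $g_j|_T$ for fewer than $\Lambda=\lceil2\log_2(2N)\rceil$ indices $j$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:trichotomy}(b)]
Set
\[
k=\kappa,\qquad\tau=\epsilon/2,\qquad\theta=8C\epsilon/r\le1/16,\qquad d=\lfloor rm/(320C)\rfloor.
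\]
Some open ball of radius $\tau/2$ contains exactly $k$ labels; call this set $K$. Its diameter is less than $\tau<r$. The open ball of radius $r$ around any member of $K$ therefore contains $K$, and so equals $K$. Hence every other label is at distance at least $r$ from $K$. There are infinitely many other labels, since a finite metric space has multiplicity $1$.

Take the functions of Lemma~\ref{lem:code}. Obtain $h_j$ from $g_j$ by replacing $\bot$ with a name chosen from $\CY\setminus K$, and let $\CH=\{h_1,\dots,h_{k^d}\}$.

\emph{Improper learning.} Return the target if a name is seen, and otherwise return a constant function with value in $K$. The loss exceeds $\tau$ only if the test example bears a name and no training example does. The leave-one-out principle gives $\err(n)\le\tau+1/(n+1)$, as required.

\emph{Proper learning.} Use two disjoint subsamples of size $m'=\lfloor m/2\rfloor$. If the first contains a name, return the target. Otherwise, let $T$ be its set of distinct points.

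If $|T|<4d$, return $h_j$ for a uniformly random $j\in J_T$. The loss at a test point $x$ then exceeds $\tau$ only if the label of $x$ is a name, or if $x\notin T$ and $x\notin E_j$. The first possibility contributes at most $1/(m'+1)$ to the expected error. By the leave-one-out principle, the event that $|T|<4d$ and $x\notin T$ has probability at most $4d/(m'+1)$. By (ii), the second possibility therefore contributes at most $8\theta d/(m'+1)$.

If $|T|\ge4d$, then (iii) leaves fewer than $\Lambda$ hypotheses consistent with the first subsample. Return one that is also consistent with the second. A hypothesis that differs from the target on mass $q$ has error at most $q$ and survives with probability $(1-q)^{m'}$. Since $q(1-q)^{m'}\le1/(m'+1)$, this case contributes at most $\Lambda/(m'+1)$.

For large $m$ we have $1+\Lambda\le2\theta d$. Consequently,
\[
\perr(m)\le\tau+\frac{1+8\theta d+\Lambda}{m'+1}\le\tau+\frac{20\theta d}{m}\le\epsilon.
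\]

\emph{The lower bound.} For large $m$ we have $d\ge rm/(640C)$. The assumptions on $n$ and $u$ then imply $n\le d/4$ and $u\le d\ln k/(16\theta)$. Choose $j$ uniformly, let the target be $h_j$, and let $\CD=\Unif(E_j)$. By (i), every other hypothesis has error at least $r\theta/2$.

All observed labels lie in $K$, so the learner has at most $N^{n+u}k^n$ possible inputs. Given $j$, each input has probability at most $((1-2\theta)N)^{-(n+u)}$. Summing over inputs and outputs, the probability that a proper learner returns the target is at most
\[
k^{n-d}(1-2\theta)^{-(n+u)}\le k^{n-d}e^{4\theta(n+u)}\le k^{-d/2}e^{d/16}\le\frac12.
\]
Its expected error is therefore at least $r\theta/4=2C\epsilon$.
\end{proof}

For part (c), we hide a large set in a secret sharing scheme whose shares are nearly identical labels. Some care is needed because $\CY$ might be a single convergent sequence. In that case the names cannot be placed far from the shares, so our construction puts both in the same small ball.

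\begin{proof}[Proof of Theorem~\ref{thm:trichotomy}(c)]
Fix distinct labels $y_0,y_1$. Put $\Delta=\ell(y_0,y_1)/3$ and $\tau=\min\{\epsilon/2,\Delta\}$. For each even $w$ with $2^w>d+1$, choose a finite set $K_w\subseteq\CY$ of diameter at most $\tau/w$, large enough to hold the labels described below. Since $\kappa=\infty$, such sets exist and can be chosen pairwise disjoint. No $K_w$ is at distance less than $\Delta$ from both $y_0$ and $y_1$. Thus one of these two labels, which we call $\star$, is at distance at least $\Delta$ from $K_w$ for infinitely many $w$. Keep only those values of $w$.

The domain is a disjoint union of blocks $\CX_w=R_w\sqcup S_w$. Here $R_w$ is a copy of $\F_{2^w}\setminus\{0\}$, and $S_w$ is a set of size $w$. Fix a bijection between $\F_{2^w}$ and the subsets of $S_w$, and identify the two. Block $w$ contributes a hypothesis $g_P$ for each polynomial $P$ over $\F_{2^w}$ of degree at most $d$ such that the set $P(0)$ has size $w/2$. It also contributes a hypothesis $h_T$ for each $T\subseteq R_w$ with $|T|\le d$.

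Choose distinct labels in $K_w$ to serve as names for these hypotheses and as \defn{shares} $\langle a\rangle$, one for each $a\in\F_{2^w}$. Define
\[
g_P(x)=\begin{cases}
\langle P(x)\rangle & x\in R_w,\\
\star & x\in P(0),\\
\text{the name of } g_P & \text{otherwise},
\end{cases}
\qquad
h_T(x)=\begin{cases}
\star & x\in\CX_w\setminus T,\\
\text{the name of } h_T & \text{otherwise}.
\end{cases}
\]
Let $\CH$ consist of all these hypotheses. Each hypothesis outputs its name outside its own block, so any single example reveals the block $w$ of the target.

\emph{Improper learning.} If a name is seen, return the target. If a share is seen but no name, predict $\langle0\rangle$ on $R_w$ and $\star$ elsewhere. If neither is seen, predict $\star$ everywhere. The loss exceeds $\tau$ only when the test example is the only example bearing a name, or the only one bearing a share. Hence $\err(n)\le\tau+2/(n+1)$.

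\emph{Proper learning.} Let $T$ be the set of points at which shares were seen. If a name is seen or $|T|\ge d+1$, the target is determined, and we return it. Otherwise, return $h_T$. This hypothesis is correct wherever the target is $\star$, and it has loss at most $\tau/w$ on $T$.

A larger loss requires the test example to be the only one bearing a name, or to bear a share at a new point while $|T|\le d$. In a realizable sequence, at most one example is of the first kind and at most $d+1$ are of the second. The expected error is therefore at most $\tau/w+(d+2)/(m+1)$, which gives the stated bound on $\perr$.

To see that $\CH$ is properly learnable, use this rule when $w\ge w_0$. When $w<w_0$, return any consistent hypothesis from block $w$. Only finitely many hypotheses belong to the latter blocks, so $\limsup_m\perr(m)\le\tau/w_0$. This holds for every $w_0$.

\emph{The lower bound.} Fix $u$, a proper $(d,u)$-learner, and a block $w$. Choose $P(0)$ uniformly among the subsets of $S_w$ of size $w/2$, and choose the other $d$ coefficients of $P$ independently and uniformly. Let the target be $g_P$, and let
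\[
\CD=\tfrac12\Unif(R_w)+\tfrac12\Unif(P(0)).
\]
By interpolation, the values of $P$ at any $d$ or fewer distinct nonzero points are jointly uniform and independent of $P(0)$. Conditional on the learner's input, $P(0)$ is therefore uniform among the sets of size $w/2$ that contain the observed points of $S_w$. There are at most $d+u$ such points. Every other point of $S_w$ lies in $P(0)$ with conditional probability at most $1/2$.

There are three kinds of output. A hypothesis from another block outputs its name throughout $P(0)$, and has error at least $\Delta/2$. A hypothesis $h_T$ from block $w$ outputs $\star$ on all but at most $d$ points of $R_w$, and has error at least $\frac\Delta2\big(1-\frac{d}{2^w-1}\big)$. Finally, a hypothesis $g_Q$ from block $w$ has loss at least $\Delta$ on each point of $P(0)\setminus Q(0)$, and each such point has mass $1/w$. The conditional expectation of $|P(0)\cap Q(0)|$ is at most $d+u+w/4$. So the conditional expected error of $g_Q$ is at least
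\[
\Delta\left(\frac14-\frac{d+u}{w}\right).
\]
Letting $w\to\infty$ shows that the learner has risk at least $\Delta/4$.
\end{proof}

\paragraph{A computational obstruction.}
The rounding procedure calls the proper learner exponentially many times. Even in classification, a general polynomial-time exchange would give new algorithms for \defn{learning parity with noise} (LPN). In that problem one must recover $\sigma\in\F_2^d$ from independent pairs $(a,b)$, where $a$ is uniform and $b$ differs from $a\cdot\sigma$ with a given probability, independently of $a$.

\begin{proposition}\label{prop:lpn}
For $\sigma\in\F_2^d$, define $h_\sigma$ on $\F_2^d\times\F_2$ by $h_\sigma(a,b)=\star$ if $b=a\cdot\sigma$, and $h_\sigma(a,b)=\sigma$ otherwise. Under the 0-1 loss, this class has a polynomial-time $(n,0)$-learner of risk at most $1/(n+1)$ and a polynomial-time proper $(m,0)$-learner of risk at most $(d+1)/(m+1)$. However, one call to any proper $(n,u)$-learner of risk at most $1/8$ solves LPN at noise rate $1/(4n)$, from $n+u$ pairs, with probability at least $1/2$.
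\end{proposition}
\begin{proof}
Both learners return the target upon seeing its name. Otherwise, the improper learner predicts $\star$ everywhere, and the proper learner returns $h_{\sigma'}$ for any solution $\sigma'$ of the observed equations $a\cdot\sigma'=b$. The former errs only if the test example is the only one bearing a name. The latter errs only in that case, or if the test vector $a$ lies outside the span of the training vectors. The leave-one-out principle gives both risk bounds.

Now let $\CD$ be the distribution of LPN pairs with secret $\sigma$. For $\sigma'\ne\sigma$, the hypotheses $h_\sigma$ and $h_{\sigma'}$ agree only where $a\cdot\sigma=a\cdot\sigma'$, so their distance is at least $1/2$. On correctly labeled data, a proper learner of risk at most $1/8$ thus returns $h_\sigma$ with probability at least $3/4$. Give it $n+u$ pairs, and label the first $n$ of them $\star$. These labels are all correct with probability at least $3/4$, and the claim follows from a union bound.
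\end{proof}

With $n=\Theta(\sqrt d)$, the noise rate is of the order used in the cryptosystem of \citet{alekhnovich}, where no polynomial-time algorithm is known. By contrast, Theorem~\ref{thm:main} learns this class properly to error $1/8$ from $O(1)$ labeled and $O(d)$ unlabeled examples.

\section{Conclusion}

In realizable classification, a proper learner needs labels only for the work that an improper learner must also do. The rest of its task is an EMX problem, for which unlabeled examples are as useful as labeled ones. Among metric losses, an exchange at a constant rate is possible for all classes exactly when the labels are uniformly separated. Otherwise, the worst-case price of a label is $\Theta(1/\epsilon)$ or infinite, according to the multiplicity of the loss. The distribution-fixed model does not distinguish these cases.

We have not determined the optimal dependence on the resolution $r$ in Theorem~\ref{thm:trichotomy}. It is also open whether parts (b) and (c) of Theorem~\ref{thm:main} can hold at once, with about $(1+\gamma)m$ unlabeled examples and a factor of $2+\gamma$ on the improper error. Finally, Proposition~\ref{prop:lpn} leaves open which natural classes admit an efficient exchange.

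\appendix

\section{Omitted proofs}

\subsection{Proof of Proposition~\ref{prop:pac}}\label{app:pac}

We may assume $\epsilon\le1/6$. By letting the proper learner ignore extra examples, we may also assume $m\ge\ln(2/\delta)/\epsilon$. \citet{pabbaraju} shows that every class of DS dimension $d$ has a learner attaining error at most $\epsilon$, with probability at least $1-\delta$, from $O((d+\log(2/\delta))/\epsilon)$ labeled examples. Use it to train $f$. Then round $f$ with $s=v=m$ and $r=k=\lambda=1$, which takes $3m$ unlabeled examples.

Adopt the notation in the proof of Lemma~\ref{lem:round}. By the Chernoff bound, a binomial variable of mean at most $2\epsilon m$ exceeds $6\epsilon m$ with probability at most $e^{-2\epsilon m}\le\delta$. For each of the following statements, the probability that it fails while the preceding ones hold is thus at most $\delta$.
\begin{enumerate}
\item $\eta\le\epsilon$, by the choice of $f$.
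\item $B\le6\epsilon m\le s$, by the Chernoff bound.
\item $\dist_\CD(h_{c^*},f)\le2\epsilon$, by \eqref{eq:transfer} and the guarantee of the proper learner on $\CD|G$.
\item $\dist_V(h_{c^*},f)\le6\epsilon$, by the Chernoff bound.
\item $\Phi\le2/\delta$, by Markov's inequality.
\end{enumerate}
When all five hold, \eqref{eq:oracle} gives
\[
\dist_\CD(\hat h,h^*)\le\epsilon+2\left(6\epsilon+6\epsilon\ln36+\frac{\ln(2/\delta)}{m}\right)\le60\epsilon.
\]
This proves the proposition.\qed

\subsection{Proof of Lemma~\ref{lem:code}}\label{app:code}

Choose all values $g_j(x)$ independently. Each is $\bot$ with probability $\theta$, and otherwise is uniform in $K$. We show that each property fails with probability tending to $0$ as $d\to\infty$, with $k$ and $\theta$ fixed.

For (i), the variables $N-|E_j|$ and $|E_j\setminus E_i|$ are binomial, with means $\theta N$ and $\theta(1-\theta)N\ge15\theta N/16$. By Chernoff bounds and a union bound, (i) fails with probability at most $2k^{2d}e^{-\Omega(\theta d^2)}$.

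For (ii), fix $T$ with $|T|<4d$ and a point $x\notin T$. The variable $|J_T|$ is binomial with mean
\[
\mu=k^d(1-\theta)^{|T|}\ge2^d(1-4\theta)^d\ge(3/2)^d.
\]
The number of $j\in J_T$ with $x\notin E_j$ is binomial with mean $\theta\mu$. Except with probability $e^{-\mu/32}+e^{-\theta\mu/12}$, the first variable is at least $3\mu/4$ and the second is at most $3\theta\mu/2$. In that case $J_T$ is nonempty and the ratio of the second to the first is at most $2\theta$. There are at most $(N+1)^{4d}=e^{O(d\log d)}$ pairs $(T,x)$, so the union bound tends to $0$.

For (iii), there are at most $(Nk)^{4d}$ choices of $T$ and of a pattern in $K^T$. Each $g_j$ realizes a given pattern with probability at most $k^{-4d}$, independently over $j$. Since $k^\Lambda\ge(Nk)^2$, property (iii) fails with probability at most
\[
(Nk)^{4d}\big(k^d\,k^{-4d}\big)^\Lambda\le(Nk)^{-2d}.
\]
For large $d$, all three properties therefore hold together with positive probability.\qed

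\end{document}
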